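\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\KL}{\textnormal{KL}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\fbar}{\bar f}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{High-Probability Risk Bounds via Leave-One-Out Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For exp-concave losses, van der Hoeven, Zhivotovskiy and Cesa-Bianchi turned regret bounds for a modified loss into high-probability excess risk bounds for improper learners. We show that neither the modification nor the sequential structure is needed. Under a boundedness condition, any learner with leave-one-out excess loss at most $\epsilon$ yields, as a black box, an estimator with excess risk at most $\epsilon+O(\log(1/\delta)/T)$ with probability $1-\delta$, where $T$ is the sample size. This covers online algorithms with an ordinary regret bound. It also covers learners that avoid the factor $\log T$ inherent in parametric regret. For linear regression in $\reals^d$ with arbitrary covariates and a response with bounded conditional second moment, we obtain the optimal rate $(d+\log(1/\delta))/T$, removing a factor $\log(T/d)$ from the best known bound. For misspecified logistic regression we obtain a high-probability rate $O(1/T)$ with polynomial dependence on the norm of the parameter. The proof rests on two entropy inequalities for nested random sets.
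\end{abstract}

\section{Introduction}\label{sec:intro}

Two classical arguments bound the expected excess risk of a learner by a deterministic quantity. Online to batch conversion uses the regret, in which each observation is predicted from the earlier ones \cite{ccg04}. The leave-one-out argument predicts each observation from all the others. The second argument is the more general, since a regret bound becomes a leave-one-out bound once the sample is shuffled. It is also often sharper. In a $d$-dimensional model the regret typically grows as $d\log T$, whereas leave-one-out arguments give expected excess risk $O(1/T)$ in linear regression \cite{fw02} and in misspecified density estimation and logistic regression \cite{mg22}. See \cite{hrw26} for a recent application to aggregation.

The learners in these examples are \emph{improper}: they predict outside the reference class, and proper learners are provably worse \cite{sha15,hkl14}. Their excess risk can be negative, so a small expectation says little about a typical sample. Audibert \cite{aud07} observed this for progressive mixtures. Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{mvz22} showed that the Forster--Warmuth estimator, although optimal in expectation, can have constant excess risk with constant probability.

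Building on Wintenberger \cite{win17}, van der Hoeven, Zhivotovskiy and Cesa-Bianchi \cite[Theorem 1]{hzc23} found a remedy in the sequential case. Let the loss be $\alpha$-exp-concave, with differences bounded in absolute value by $m$. Suppose that online predictors $\hat f_t$ have regret at most $\widetilde R_T$ for the \emph{shifted} losses $f\mapsto\ell\big(\tfrac12f(X_t)+\tfrac12\hat f_t(X_t),Y_t\big)$. Then, with probability at least $1-\delta$, their average has excess risk at most
\begin{equation}\label{eq:source}
\frac{2\widetilde R_T+8\max\{m,1/\alpha\}\log(1/\delta)}{T}.
\end{equation}
This result needs an algorithm designed for the shifted losses, and it inherits any factor $\log T$ in the regret. Later work obtained sharp bounds for particular problems, such as discrete distributions \cite{mou25,hoe25} and mixture densities \cite{clmqz26}, but we know of no general conversion free of these two restrictions.

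Conversions that start from a leave-one-out bound are known in other regimes. Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{acsz23} gave an optimal one for realizable problems. Agnostic conversions were given by Dughmi, Kalayci and York \cite{dky25} and, with the optimal rate for binary classification, by Mathiasen, Qian and Zhivotovskiy \cite{mqz26}. When the comparator has constant risk, their deviation terms are at least of order $1/\sqrt T$, so they do not preserve fast rates. In this paper we establish the following principle.

\begin{framed}
\noindent For exp-concave losses with bounded differences, a leave-one-out bound can always be made to hold with high probability, at an additive cost of order $\log(1/\delta)/T$. It suffices to run the learner on subsamples and aggregate the results. The cost of locating good subsamples depends neither on the learner nor on the reference class.
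\end{framed}

More precisely, suppose that a learner has leave-one-out excess loss at most $\epsilon$ at sample sizes between $T/2$ and $T$. Theorem~\ref{th:main} gives an estimator, not depending on $\delta$, whose excess risk is at most
\begin{equation}\label{eq:headline}
\epsilon+\frac{256\,(m+2/\alpha)\log(1/\delta)}{T}
\end{equation}
with probability at least $1-\delta$. Compared with \eqref{eq:source}, the shift disappears, regret is replaced by leave-one-out excess loss, and the loss of the comparator may be unbounded. The price is a larger numerical constant in the confidence term and a much larger running time.

Section~\ref{sec:prelim} fixes notation and proves the two entropy inequalities. Section~\ref{sec:main} contains the main theorem and its consequence for online algorithms. We treat logistic regression in Section~\ref{sec:logistic} and distribution-free linear regression in Section~\ref{sec:linear}. Section~\ref{sec:compute} shows that polynomially many subsamples suffice and discusses the assumptions.

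\section{Notation and preliminaries}\label{sec:prelim}

Let $Z,Z_1,Z_2,\ldots$ be i.i.d.\ pairs, with $Z=(X,Y)$, of which we observe $Z_1,\ldots,Z_T$. A predictor $f$ maps instances to an interval $\mathcal W$. We write $\ell(f,z)=\ell(f(x),y)$ for its loss at $z=(x,y)$ and $R(f)=\E\ell(f,Z)$ for its risk. The loss is \emph{$\alpha$-exp-concave} if $u\mapsto e^{-\alpha\ell(u,y)}$ is concave on $\mathcal W$ for every $y$. Such a loss is convex. For a distribution $P$ over predictors, $f_P$ is the mixture $x\mapsto\E_{f\sim P}f(x)$. We assume throughout that all maps are jointly measurable, that mixtures are well defined and that losses are integrable.

We write $[n]=\{1,\ldots,n\}$, $Z_I=(Z_i)_{i\in I}$, and $H$ for Shannon entropy. We use the Donsker--Varadhan formula $\log\E_\nu e^{F}=\sup_\mu\{\E_\mu F-\KL(\mu\|\nu)\}$. We also use the following consequence of Jensen's inequality: if $\E e^{U/a}\le1$, then $\E e^{U/s}\le1$ for all $s\ge a>0$.

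The rest of this section concerns finite sets. Fix integers $1\le n<L$, and let $\nu_k$ be the uniform distribution on the $k$-subsets of $[L]$. Call a pair $(I,S)$ \emph{nested} if $I\subseteq S$. Given a distribution $Q$ on $n$-subsets and $k\le n$, let $\Mset_k(Q)$ be the set of laws of $I$ over all random nested pairs with $|I|=k$ and $S\sim Q$. This set is nonempty, convex and compact. Define
\begin{equation}\label{eq:proj}
\mu_k=\operatorname*{argmin}_{\mu\in\Mset_k(Q)}\KL(\mu\|\nu_k),\qquad D_k=\KL(\mu_k\|\nu_k).
\end{equation}
Thus $\mu_k$ is the most nearly uniform law of a $k$-set that can be selected from $S$. Deleting a uniformly chosen element maps $\Mset_{k+1}(Q)$ into $\Mset_k(Q)$ and $\nu_{k+1}$ to $\nu_k$. By data processing,
\begin{equation}\label{eq:mono}
0\le D_1\le\cdots\le D_n=\KL(Q\|\nu_n).
\end{equation}
Our first lemma shows that a leave-one-out bound remains almost valid under $\mu_k$.

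\begin{lemma}\label{lem:proj}
Let $1\le k<n$, $m>0$ and $\epsilon\ge0$. Let numbers $g(I,j)\le m$ be given for all $k$-subsets $I\subset[L]$ and $j\notin I$. Suppose that $\frac1{k+1}\sum_{j\in J}g(J\setminus\{j\},j)\le\epsilon$ for every $(k+1)$-subset $J$. Then $\Phi(I)=\frac1{L-k}\sum_{j\notin I}g(I,j)$ satisfies
\[
\E_{I\sim\mu_k}\Phi(I)\le\epsilon+m\,(D_{k+1}-D_k).
\]
\end{lemma}

\begin{proof}
Let $h=d\mu_k/d\nu_k$. For $\mu\in\Mset_k(Q)$, the right derivative of $t\mapsto\KL((1-t)\mu_k+t\mu\|\nu_k)$ at zero is $\E_\mu\log h-D_k$, with the convention $\log0=-\infty$. By minimality,
\begin{equation}\label{eq:opt}
\E_{I\sim\mu}\log h(I)\ge D_k\qquad\text{for all }\mu\in\Mset_k(Q).
\end{equation}
For $|J|=k+1$ put $\underline h(J)=\min_{j\in J}h(J\setminus\{j\})$, and let $\theta=\E_{\nu_{k+1}}\underline h$. Draw $J\sim\mu_{k+1}$ and delete an element attaining the minimum. The law of the resulting set lies in $\Mset_k(Q)$. Hence \eqref{eq:opt} and the Donsker--Varadhan formula give
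\[
D_k\le\E_{\mu_{k+1}}\log\underline h\le D_{k+1}+\log\theta ,
\]
and so $1-\theta\le-\log\theta\le D_{k+1}-D_k$.

Now draw $J\sim\nu_{k+1}$ and $j$ uniformly from $J$, and set $I=J\setminus\{j\}$. Then $I\sim\nu_k$ and, given $I$, the element $j$ is uniform outside $I$. The variable $h(I)-\underline h(J)$ is nonnegative with mean $1-\theta$. In particular $\theta\le1$. Conditioning on $J$ in the first term below, we get
\[
\E_{\mu_k}\Phi=\E\big[\underline h(J)\,g(I,j)\big]+\E\big[(h(I)-\underline h(J))\,g(I,j)\big]\le\theta\epsilon+m(1-\theta).\qedhere
\]
\end{proof}

The error in Lemma~\ref{lem:proj} is linear in the entropy increment, with no square root. This is the source of the fast rate. The second lemma shows that any selection that is possible at all can be carried out by a rule close to uniform subsampling.

\begin{lemma}\label{lem:coupling}
Let $w\ge1$ and $1\le k\le n-2w$ be integers, and let $\mu\in\Mset_k(Q)$. There is a random nested pair $(I,S)$ with $I\sim\mu$ and $S\sim Q$ such that
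\begin{equation}\label{eq:cost}
\log\binom nk-H(I\mid S)\le\frac{2n}{w}\Big(\KL(\mu\|\nu_k)+\KL(Q\|\nu_n)\Big).
\end{equation}
\end{lemma}

The left-hand side is the expected divergence of the law of $I$ given $S$ from the uniform law on the $k$-subsets of $S$.

\begin{proof}
\emph{Step 1: reduction to product form.} For $j\ge1$, let $\kappa_j$ minimize
\[
-H(\kappa)+j\big(\|\kappa^{(1)}-\mu\|_2^2+\|\kappa^{(2)}-Q\|_2^2\big)
\]
over all laws $\kappa$ on nested pairs of sizes $k$ and $n$. Here $\kappa^{(1)},\kappa^{(2)}$ are the marginals. Since $x\log x$ has slope $-\infty$ at zero, $\kappa_j$ charges every nested pair. The Lagrange conditions then give $\kappa_j(I,S)=a(I)b(S)$ on nested pairs, for some positive functions $a,b$. The penalty vanishes for some $\kappa$ because $\mu\in\Mset_k(Q)$, and entropy is bounded. So the marginals of $\kappa_j$ tend to $\mu$ and $Q$. Both sides of \eqref{eq:cost} are continuous in the joint law. By passing to a convergent subsequence, it suffices to prove \eqref{eq:cost} for a law of the form $a(I)b(S)$, with its own marginals in place of $\mu$ and $Q$.

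\emph{Step 2: interpolation.} Draw $(I,S)$ from such a law. List $S\setminus I$ in uniformly random order as $\xi_{k+1},\ldots,\xi_n$, and set $W_t=I\cup\{\xi_{k+1},\ldots,\xi_t\}$. Every increasing chain $W_k\subset\cdots\subset W_n$ has probability $a(W_k)b(W_n)/(n-k)!$, so $(W_t)$ is a Markov chain. Let $K_t=\log\binom Lt-H(W_t)$ be the divergence of the law of $W_t$ from $\nu_t$. For $k<t\le n$ put
\[
F_t=\log(L-t+1)-H(\xi_t\mid W_{t-1}),\qquad B_t=\log t-H(\xi_t\mid W_t).
\]
All these quantities are nonnegative. Expanding $H(W_{t-1},W_t)$ in both orders gives
\begin{equation}\label{eq:increment}
K_t-K_{t-1}=F_t-B_t.
\end{equation}
The entropy of the chain given $W_n=S$ equals $H(I\mid S)+\log(n-k)!$. By the Markov property it also equals $\sum_tH(\xi_t\mid W_t)$. Hence the left-hand side of \eqref{eq:cost} is $\sum_{t=k+1}^nB_t$.

\emph{Step 3: monotonicity.} Let $k<t<n$. Given $W_{t-1}$, the pair $(\xi_t,\xi_{t+1})$ is an exchangeable pair of distinct elements of $[L]\setminus W_{t-1}$. Given $W_{t+1}$, the pair $(\xi_{t+1},\xi_t)$ is an exchangeable pair of distinct elements of $W_{t+1}$. The Markov property gives
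\[
H(\xi_{t+1}\mid W_{t-1},\xi_t)=H(\xi_{t+1}\mid W_t),\qquad H(\xi_t\mid W_{t+1},\xi_{t+1})=H(\xi_t\mid W_t).
\]
Applying Lemma~\ref{lem:pair} (Appendix~\ref{app:aux}) conditionally to each pair and averaging, we obtain
\[
F_t\le F_{t+1}\qquad\text{and}\qquad(t+1)B_{t+1}\le tB_t.
\]

\emph{Step 4: summation.} Let $k<t\le n-w$. Then $F_t\le F_{t+w}$ and $(t+w)B_{t+w}\le tB_t$. The latter is equivalent to $w(B_t+B_{t+w})\le(2t+w)(B_t-B_{t+w})$. Since $2t+w\le2n$,
\[
\frac{w}{2n}(B_t+B_{t+w})\le B_t-B_{t+w}\le(F_{t+w}-B_{t+w})-(F_t-B_t).
\]
Sum over $k<t\le n-w$. As $n-k\ge2w$, each of $B_{k+1},\ldots,B_n$ appears on the left. By \eqref{eq:increment}, the right-hand sides add up to $(K_n-K_{k+w})-(K_{n-w}-K_k)\le K_n+K_k$. This proves \eqref{eq:cost}.
\end{proof}

\section{From leave-one-out bounds to high probability}\label{sec:main}

A \emph{learner} assigns to every finite sample a distribution over predictors, regardless of the order of the sample. A deterministic learner outputs a point mass. Let $A_I$ be the output on $Z_I$. We compare the learner with a fixed integrable \emph{benchmark} $c(z)$, which the estimator does not know. Typically $c(z)=\ell(f^\star,z)$ for a predictor $f^\star$ in the reference class. As in \cite{hzc23}, it may also be an average of such losses.

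Fix an integer $1\le w\le T/4$, and put
\[
n=T-w,\qquad\Kset=\{n-3w+1,\ldots,n-2w\}.
\]
We say that the \emph{leave-one-out condition} holds with numbers $\epsilon_k\ge0$ if, for each $k\in\Kset$,
\begin{equation}\label{eq:loo}
\frac1{k+1}\sum_{j=1}^{k+1}\Big(\E_{f\sim A_{[k+1]\setminus\{j\}}}\ell(f,Z_j)-c(Z_j)\Big)\le\epsilon_k\qquad\text{almost surely}.
\end{equation}
We write $\bar\epsilon=\frac1w\sum_{k\in\Kset}\epsilon_k$.

The estimator uses the first $n$ observations to build a prior. For an $n$-set $S$, let $\pi_S$ be the law of a uniformly random $k$-subset of $S$, where $k$ is uniform on $\Kset$. Put $\pi=\pi_{[n]}$ and $\Pi=\E_{I\sim\pi}A_I$. We assume that for some $m>0$, for independent draws $f,f'$ from $\Pi$ and a fresh observation $Z$,
\begin{equation}\label{eq:bounded}
\ell(f,Z)-c(Z)\le m\quad\text{and}\quad\ell(f,Z)-\ell(f',Z)\le m\qquad\text{almost surely}.
\end{equation}
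For example, \eqref{eq:bounded} holds if the learner's loss lies in $[0,m]$ and $c\ge0$, however large $c$ is.

The last $w$ observations are used for multiplicative updates. Starting from $P_1=\Pi$, set
\begin{equation}\label{eq:estimator}
dP_{t+1}(f)\propto M(f_{P_t},f,Z_{n+t})\,dP_t(f),\qquad\fbar_T=\frac1w\sum_{t=1}^wf_{P_t},
\end{equation}
where
\begin{equation}\label{eq:mult}
M(f',f,z)=\Big(1-\frac{\ell(f',z)-\ell(f,z)}{\Gamma}\Big)^{-1},\qquad\Gamma=m+\frac2\alpha.
\end{equation}

\begin{theorem}\label{th:main}
Let the loss be $\alpha$-exp-concave, and let the learner satisfy \eqref{eq:loo} and \eqref{eq:bounded}. Then
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac{w^2}{4\Gamma T}\big(R(\fbar_T)-\E c(Z)-\bar\epsilon\big)\Big)\le1.
\end{equation}
In particular $\E R(\fbar_T)-\E c(Z)\le\bar\epsilon$ and, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\fbar_T)-\E c(Z)\le\bar\epsilon+\frac{4\Gamma T}{w^2}\log\frac1\delta .
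\]
\end{theorem}

The choice $w=T/8$ gives \eqref{eq:headline}. Whenever we make this choice we assume that $8$ divides $T$, which costs at most seven observations. The main step of the proof is the next result, which involves no convexity.

\begin{proposition}\label{prop:subsample}
For $k\in\Kset$, let $g(z_1,\ldots,z_k;z)$ be integrable and symmetric in its first $k$ arguments. Suppose that, almost surely, $g(Z_{[k]};Z)\le m$ and $\frac1{k+1}\sum_{j=1}^{k+1}g(Z_{[k+1]\setminus\{j\}};Z_j)\le\epsilon_k$, where $m>0$ and $\epsilon_k\ge0$. Let $\phi(I)=\E[g(Z_I;Z)\mid Z_I]$ and, for $\beta>0$,
\[
\Psi=\min_\rho\big\{\E_{I\sim\rho}\phi(I)+\beta\,\KL(\rho\|\pi)\big\}=-\beta\log\E_{I\sim\pi}e^{-\phi(I)/\beta}.
\]
Then $\E e^{(\Psi-\bar\epsilon)/s}\le1$ for every $s\ge(m+4n\beta)/w$.
\end{proposition}

\begin{proof}
Let $L>n$ and condition on $Z_1,\ldots,Z_L$. Almost surely, the numbers $g(I,j)=g(Z_I;Z_j)$ satisfy the assumptions of Lemma~\ref{lem:proj} for every $k\in\Kset$. Let $\Phi$ be as in that lemma. For each $n$-subset $S\subset[L]$ put
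\[
\Psi_L(S)=\min_\rho\big\{\E_{I\sim\rho}\Phi(I)+\beta\,\KL(\rho\|\pi_S)\big\}.
\]
Take any distribution $Q$ on $n$-subsets, and let $D=\KL(Q\|\nu_n)$. For $k\in\Kset$, apply Lemma~\ref{lem:coupling} to the law $\mu_k$ from \eqref{eq:proj}, and let $\rho_{k,S}$ be the resulting law of $I$ given $S$. Put $\rho_S=\frac1w\sum_{k\in\Kset}\rho_{k,S}$. The size of $I$ is uniform on $\Kset$ under both $\rho_S$ and $\pi_S$. So \eqref{eq:cost} and \eqref{eq:mono} give
\[
\E_{S\sim Q}\KL(\rho_S\|\pi_S)\le\frac1w\sum_{k\in\Kset}\frac{2n}w(D_k+D)\le\frac{4n}{w}D.
\]
By Lemma~\ref{lem:proj}, telescoping and \eqref{eq:mono},
\begin{equation}\label{eq:telescope}
\E_{S\sim Q}\E_{I\sim\rho_S}\Phi(I)=\frac1w\sum_{k\in\Kset}\E_{\mu_k}\Phi\le\bar\epsilon+\frac mwD.
\end{equation}
Therefore $\E_Q\Psi_L-s\,\KL(Q\|\nu_n)\le\bar\epsilon$ for every $Q$. By the Donsker--Varadhan formula,
\[
\E_{S\sim\nu_n}e^{(\Psi_L(S)-\bar\epsilon)/s}\le1.
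\]
Take expectations over $Z_1,\ldots,Z_L$. By exchangeability, $\E e^{(\Psi_L([n])-\bar\epsilon)/s}\le1$. As $L\to\infty$, the strong law of large numbers gives $\Phi(I)\to\phi(I)$ almost surely for each of the finitely many relevant $I\subset[n]$. Hence $\Psi_L([n])\to\Psi$ almost surely, and Fatou's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $g(Z_I;z)=\E_{f\sim A_I}\ell(f,z)-c(z)$, $\beta=\Gamma/w$ and $s=4\Gamma T/w^2$. Since $m\le\Gamma$ and $n=T-w$, we have $s\ge(m+4n\beta)/w$ and $s\ge2\beta$. Let $\rho$ attain the minimum defining $\Psi$, and let $P=\E_{I\sim\rho}A_I$. Then $P$ depends on the sample only through $Z_{[n]}$, and $\KL(P\|\Pi)\le\KL(\rho\|\pi)$. Thus
\[
\E_{f\sim P}R(f)+\beta\,\KL(P\|\Pi)\le\E c(Z)+\Psi.
\]
Lemmas~\ref{lem:weights} and~\ref{lem:multipliers}(i) of Appendix~\ref{app:weights}, applied conditionally on $Z_{[n]}$, now give
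\[
\E\Big[e^{(R(\fbar_T)-\E c(Z)-\Psi)/s}\,\Big|\,Z_{[n]}\Big]\le1.
\]
Multiply by $e^{(\Psi-\bar\epsilon)/s}$, take expectations and apply Proposition~\ref{prop:subsample} to obtain \eqref{eq:mgf}. The other two claims follow from the inequalities of Jensen and Markov.
\end{proof}

We next specialize to online algorithms, whose predictor $\hat f_t$ is a function of $Z_1,\ldots,Z_{t-1}$.

\begin{corollary}\label{cor:online}
Let the loss be $\alpha$-exp-concave and let $N=T-4w\ge1$. Suppose that an online algorithm satisfies, almost surely,
\[
\sum_{t=1}^N\big(\ell(\hat f_t,Z_t)-c(Z_t)\big)\le\Reg_N\quad\text{and}\quad\max_{t\le N}\big|\ell(\hat f_t,Z_t)-c(Z_t)\big|\le m,
\]
for a number $\Reg_N\ge0$. Then there is an estimator, using this algorithm as a black box, such that with probability at least $1-\delta$,
\[
R(\fbar_T)-\E c(Z)\le\frac{\Reg_N}{N}+\frac{8(m+1/\alpha)T}{w^2}\log\frac1\delta.
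\]
\end{corollary}

\begin{proof}
Let $A_I$ be the law of $\hat f_\tau$ when $\tau$ is uniform on $[N]$ and the algorithm receives $Z_I$ in uniformly random order. In a random ordering of $[k+1]$, the element in position $\tau$ is uniform, and its predecessors form a uniformly random tuple of distinct other elements. So the left-hand side of \eqref{eq:loo} is $1/N$ times the regret over the first $N$ rounds, averaged over all orderings of $Z_{[k+1]}$. Thus \eqref{eq:loo} holds with $\epsilon_k=\Reg_N/N$. Also, \eqref{eq:bounded} holds with $2m$ in place of $m$. Apply Theorem~\ref{th:main}.
\end{proof}

By convexity, the ordinary regret is at most twice the shifted regret. Corollary~\ref{cor:online} therefore recovers the guarantee \eqref{eq:source} up to constant factors. There is no converse inequality. Take the squared loss, labels in $\{-1,1\}$, distinct instances, and the class of all functions with values in $\{-2,2\}$. Predicting zero has regret at most zero. But against the comparator value $2y$, a prediction $u$ has shifted regret $(u-y)^2-u^2/4$, whose average over $y=\pm1$ is $1+3u^2/4$. Hence every algorithm has worst-case shifted regret at least $T$.

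\paragraph{Technical overview and related ideas.}
A failure event of probability $\delta$ corresponds to a law $Q$ of the sample with divergence $\log(1/\delta)$. Lemma~\ref{lem:proj} finds good subsamples under any such law. Lemma~\ref{lem:coupling} shows that they have complexity $O(\log(1/\delta))$ under the uniform prior, although there are exponentially many subsamples.

Several ingredients have precedents. Averaging over a window of sample sizes is the suffix averaging of \cite{acsz23}. A prior built from part of the sample appears in the treatment of discrete distributions in \cite{hzc23}. Inequality \eqref{eq:opt} is Csisz\'ar's characterization of information projections \cite{csi75}, and the rest of Lemma~\ref{lem:proj} is an entropic analogue of the Margulis--Russo formula. The chain in Lemma~\ref{lem:coupling} is a discrete Schr\"odinger bridge. Deducing transport inequalities from convexity of entropy along such interpolations is a known method: see \cite{con19} for diffusions and \cite{grst14,yan17,sam20} for graphs. We have not found the inequality for nested sets in the literature. The update \eqref{eq:mult} is a variant of the second-order weights of \cite{cms07,win17,hzc23}, and we claim no novelty for this aggregation step.

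\section{Logistic regression under the logarithmic loss}\label{sec:logistic}

Let $Y\in\{-1,1\}$, and let $X\in\reals^d$ satisfy $\|X\|\le r$ almost surely, where $r>0$. Write $\sigma(u)=1/(1+e^{-u})$ and $\Theta_b=\{\theta:\|\theta\|\le b\}$. A predictor is a conditional probability $p(y|x)$, and its loss $-\log p(y|x)$ is $1$-exp-concave. The reference class consists of $p_\theta(y|x)=\sigma(y\theta^\top x)$ for $\theta\in\Theta_b$. The model may be misspecified.

Our learner is a constrained and smoothed variant of the sample minmax predictor of Mourtada and Ga\"iffas \cite{mg22}. Let $\theta_I^{x,y}$ minimize
\[
-\sum_{i\in I}\log\sigma(Y_i\theta^\top X_i)-\log\sigma(y\theta^\top x)+r^2\|\theta\|^2
\]
over $\Theta_b$. Define $\hat p_I(y|x)\propto\sigma(y\,x^\top\theta_I^{x,y})$, normalized over $y$. The learner outputs $(1-\frac dT)\hat p_I+\frac d{2T}$.

\begin{corollary}\label{cor:logistic}
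Let $T\ge2d$, $w=T/8$ and $m=2+\min\{rb,\log(T/d)\}$. With probability at least $1-\delta$, the estimator $\bar p_T$ of Theorem~\ref{th:main} satisfies
\[
R(\bar p_T)-\min_{\theta\in\Theta_b}R(p_\theta)\le\frac{8d+2r^2b^2+256\big(4+\min\{rb,\log(T/d)\}\big)\log(1/\delta)}{T}.
\]
\end{corollary}

\begin{proof}
Let $c$ be the loss of the best $p_\theta$. The learner's probabilities are at least $\max\{e^{-rb}/4,\,d/(2T)\}$, so \eqref{eq:bounded} holds. We verify \eqref{eq:loo} by the stability argument of \cite{mg22}.

Let $G(\theta)=-\sum_{i=1}^{k+1}\log\sigma(Y_i\theta^\top X_i)+r^2\|\theta\|^2$. Let $\hat\theta$ be its minimizer over $\Theta_b$, and let $\Lambda=\nabla^2G(\hat\theta)$. Fix $j$ and put $v=Y_jX_j$. Flipping $Y_j$ changes the objective to $G(\theta)+v^\top\theta$. Call the new minimizer $\theta'$, and let $u=\hat\theta-\theta'$. Adding the two first-order optimality conditions gives
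\[
\big(\nabla G(\hat\theta)-\nabla G(\theta')\big)^\top u\le v^\top u.
\]
Since $G$ is $2r^2$-strongly convex, it follows that $v^\top u\ge0$ and $r\|u\|\le1/2$. Since $|(\log\sigma')'|\le1$, we have $\nabla^2G\succeq e^{-1/2}\Lambda$ on the segment from $\theta'$ to $\hat\theta$. Thus $e^{-1/2}u^\top\Lambda u\le v^\top u$, and the Cauchy--Schwarz inequality gives $v^\top u\le e^{1/2}v^\top\Lambda^{-1}v$. Consequently,
\[
\log\frac{\sigma(v^\top\hat\theta)}{\hat p_{[k+1]\setminus\{j\}}(Y_j|X_j)}=\log\big(1+\sigma(v^\top\hat\theta)-\sigma(v^\top\theta')\big)\le e\,\sigma'(X_j^\top\hat\theta)\,X_j^\top\Lambda^{-1}X_j.
\]
The right-hand sides sum to at most $ed$. Moreover, $G(\hat\theta)\le\sum_jc(Z_j)+r^2b^2$, and smoothing adds at most $2d/T$ to each loss. So \eqref{eq:loo} holds with $\epsilon_k=(ed+r^2b^2)/(k+1)+2d/T$. As $k\ge T/2$, Theorem~\ref{th:main} gives the claim.
\end{proof}

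Corollary~\ref{cor:logistic} is a high-probability counterpart of the bound $O((d+r^2b^2)/T)$ that \cite{mg22} proves in expectation. The high-probability bound of \cite{hzc23} has order
\[
\frac{d\log(2+rb\sqrt T/d)+\log(T/d)\log(1/\delta)}{T}.
\]
For fixed $r$ and $b$, our bound removes $\log T$ from both terms. It still avoids the exponential dependence on $rb$ that proper learners incur \cite{hkl14}. The earlier bound remains preferable when $r^2b^2$ is much larger than $d\log T$.

\section{Linear regression}\label{sec:linear}

We now consider the squared loss, with no assumption on the distribution of $X\in\reals^d$ and no constraint on the parameter. Write $R(\theta)=\E(\theta^\top X-Y)^2$. As in \cite{mvz22}, we assume only that, for a known $l>0$,
\begin{equation}\label{eq:moment}
\E[Y^2\mid X]\le l^2\qquad\text{almost surely}.
\end{equation}
If $|Y|\le l$, Theorem~\ref{th:main} applies directly to the clipped Forster--Warmuth estimator. Here it matters that \eqref{eq:bounded} allows an unbounded comparator. To allow heavy tails as well, we apply Proposition~\ref{prop:subsample} to noiseless responses and absorb the noise into the prior.

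Let $\clip_l$ be the projection onto $[-l,l]$, let $\dagger$ denote the pseudoinverse, and let $\Sigma_I=\sum_{i\in I}X_iX_i^\top$. For $v\in\reals^d$ define
\[
f_{I,v}(x)=\clip_l\Big(\big(1-x^\top(\Sigma_I+xx^\top)^\dagger x\big)\,x^\top(\Sigma_I+xx^\top)^\dagger v\Big).
\]
The choice $v=\sum_{i\in I}Y_iX_i$ gives the clipped estimator of \cite{fw02}. Let $\Pi$ be the law of $f_{I,v}$ when $I\sim\pi$ and $v$ is drawn from
\[
\widehat N_I=\mathcal N\Big(\sum_{i\in I}Y_iX_i,\ \sum_{i\in I}(2l^2+Y_i^2)X_iX_i^\top\Big).
\]
Define $\fbar_T$ by \eqref{eq:estimator} with $w=T/8$ and with the multiplier
\begin{equation}\label{eq:multsq}
M(f',f,z)=U+\sqrt{1+U^2},\qquad U=\frac{\ell(f',z)-\ell(f,z)+\frac12(f'(x)-f(x))^2}{16l^2}.
\end{equation}
As a function of $U$, the logarithm of $M$ is an influence function in the sense of Catoni \cite{cat12}.

\begin{theorem}\label{th:linear}
Under \eqref{eq:moment}, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
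\[
R(\fbar_T)-\inf_{\theta\in\reals^d}R(\theta)\le\frac{l^2\big(147\,d+4096\log(1/\delta)\big)}{T}.
\]
\end{theorem}

\begin{proof}
Let $\eta(x)=\E[Y\mid X=x]\in[-l,l]$ and $\eta_i=\eta(X_i)$. Fix $\theta$ with $R(\theta)<\infty$. For the analysis only, define $N_I=\mathcal N\big(\sum_{i\in I}\eta_iX_i,\,l^2\Sigma_I\big)$ and
\[
g(Z_I;z)=\E_{v\sim N_I}\big(f_{I,v}(x)-\eta(x)\big)^2-\big(\theta^\top x-\eta(x)\big)^2.
\]
This function depends only on the covariates. It satisfies $g\le4l^2$, and $\phi(I)=\E_{v\sim N_I}R(f_{I,v})-R(\theta)$.

We check the leave-one-out condition. Let $J=[k+1]$ and $h_j=X_j^\top\Sigma_J^\dagger X_j$, so that $h_j\in[0,1]$ and $\sum_jh_j\le d$. Let $e_j$ be the residuals of the least squares fit of $(\eta_j)_{j\in J}$ on $(X_j)_{j\in J}$. Take $I=J\setminus\{j\}$ and $v\sim N_I$. Before clipping, the prediction at $X_j$ has mean $(1-h_j)(\eta_j-e_j-h_j\eta_j)$. Its variance is at most $l^2X_j^\top\Sigma_J^\dagger\Sigma_I\Sigma_J^\dagger X_j\le l^2h_j$. Since $(1-h_j)^2+h_j(2-h_j)=1$, the Cauchy--Schwarz inequality bounds its squared bias:
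\[
\big((1-h_j)e_j+h_j(2-h_j)\eta_j\big)^2\le e_j^2+h_j(2-h_j)\eta_j^2\le e_j^2+2l^2h_j.
\]
Clipping does not increase the distance to $\eta_j$, and $\sum_je_j^2\le\sum_j(\theta^\top X_j-\eta_j)^2$. So Proposition~\ref{prop:subsample} applies with $m=4l^2$ and $\epsilon_k=3dl^2/(k+1)$. In particular $\bar\epsilon\le6dl^2/T$.

Let $\Gamma=16l^2$, $\beta=\Gamma/w=128l^2/T$ and $s=4\Gamma T/w^2=4096l^2/T$. Let $\rho$ attain the minimum defining $\Psi$. Both $\rho$ and $\Psi$ are functions of $X_{[n]}$. Put $\Delta=\E_{I\sim\rho}\KL(N_I\|\widehat N_I)$. The law of $f_{I,v}$ under $I\sim\rho$ and $v\sim N_I$ has divergence at most $\KL(\rho\|\pi)+\Delta$ from $\Pi$. Since $s\ge2\beta$ and $s\ge(m+4n\beta)/w$, we have
\begin{align*}
\E\Big[e^{(R(\fbar_T)-R(\theta)-\Psi-\beta\Delta)/s}\,\Big|\,Z_{[n]}\Big]&\le1&&\text{by Lemmas~\ref{lem:weights} and~\ref{lem:multipliers}(ii)},\\
\E\Big[e^{\beta(\Delta-d\log3)/s}\,\Big|\,X_{[n]}\Big]&\le1&&\text{by Lemma~\ref{lem:gauss} and Jensen's inequality},\\
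\E e^{(\Psi-\bar\epsilon)/s}&\le1&&\text{by Proposition~\ref{prop:subsample}}.
\end{align*}
Successive conditioning gives $\E\exp\big((R(\fbar_T)-R(\theta)-\bar\epsilon-\beta d\log3)/s\big)\le1$. The number $R(\theta)$ is deterministic, so we may replace it by its infimum. The result follows from Markov's inequality and $6+128\log3\le147$.
\end{proof}

The best previous bound that we know of under \eqref{eq:moment}, or even under $|Y|\le l$, is that of \cite{mvz22}. It has order
\[
\frac{l^2\big(d\log(T/d)+\log(1/\delta)\big)}{T},
\]
and it is also the rate used in the recent work \cite{tlsj26}. For $\|X\|\le r$, $\|\theta\|\le b$ and $|Y|\le l$, the bound of \cite{hzc23} has $\log(2+rb\sqrt T/(ld))$ in place of $\log(T/d)$. Theorem~\ref{th:linear} removes these factors. Unlike the estimator of \cite{mvz22}, ours does not depend on $\delta$. When $d+\log(1/\delta)\le T$ and $\delta$ is below a small constant, the rate is optimal: the problem contains the estimation of $d$ bounded means, to which the standard Assouad and two-point lower bounds apply.

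\section{Computational complexity and additional remarks}\label{sec:compute}

The prior $\Pi$ involves exponentially many subsamples. For polynomially small $\delta$, polynomially many calls to the learner suffice. We make no attempt to optimize the exponent.

\begin{proposition}\label{prop:sampling}
In the setting of Theorem~\ref{th:main}, let $w=T/8$ and $0<\delta\le1/T$. Suppose also that $\phi(I)=\E_{f\sim A_I}R(f)-\E c(Z)\ge-m$ almost surely when $|I|\in\Kset$. Replace $\pi$ by the empirical distribution of $\lceil\delta^{-58}\rceil$ independent draws from $\pi$. Then, with probability at least $1-3\delta$,
\[
R(\fbar_T)-\E c(Z)\le\bar\epsilon+\frac{504\,\Gamma\log(1/\delta)}{T}.
\]
\end{proposition}

\begin{proof}
Let $a=\bar\epsilon+m(2+\log(1/\delta))/w$, and call an $n$-set $S$ \emph{bad} if $\pi_S(\phi\le a)<\delta^{57}$. We claim that $[n]$ is bad with probability at most $\delta$. Since $\phi\le m$, we may assume $a\le m$.

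Suppose the claim fails, and use the notation of the proof of Proposition~\ref{prop:subsample}. As $L\to\infty$, the fraction of bad subsets of $[L]$ converges in probability to a number larger than $\delta$, and $\E_{\nu_k}|\Phi-\phi|\to0$ in mean. So we can fix $L$ and a realization of $Z_{[L]}$ for which Lemma~\ref{lem:proj} applies, this fraction is at least $\delta$, and $\E_{\nu_k}|\Phi-\phi|\le\delta m/w$ for all $k\in\Kset$. Let $Q$ be uniform on the bad sets, so that $dQ/d\nu_n\le1/\delta$.

We first show that $h=d\mu_k/d\nu_k\le1/\delta$. Take a nested pair $(I,S)$ with marginals $\mu_k$ and $Q$. By \eqref{eq:opt}, $I$ almost surely minimizes $h$ among the $k$-subsets of $S$. Let $\mathcal G$ be the family of sets on which $h$ attains its maximum. If $I\in\mathcal G$, then all $k$-subsets of $S$ lie in $\mathcal G$. This property of $S$ has $\nu_n$-probability at most $\nu_k(\mathcal G)$. Hence $\mu_k(\mathcal G)\le\nu_k(\mathcal G)/\delta$, which gives $\max h\le1/\delta$.

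By \eqref{eq:telescope} and this density bound, some $k\in\Kset$ has $\E_{\mu_k}\phi\le a-m/w$. Markov's inequality for $\phi+m$ then gives $\mu_k(\phi\le a)\ge1/(2w)$. Condition the pair $(I,S)$ on $\phi(I)\le a$. Both new marginals have density at most $2w/\delta$. As $n=7w$, Lemma~\ref{lem:coupling} couples them so that the left-hand side of \eqref{eq:cost} is at most $28\log(2w/\delta)$. In this coupling $S$ is bad and $\phi(I)\le a$. So some bad $S$ has $\pi_S(\phi\le a)\ge w^{-1}(\delta/(2w))^{28}\ge\delta^{57}$. This contradiction proves the claim.

Thus, with probability at least $1-\delta-e^{-1/\delta}\ge1-2\delta$, some sampled set has $\phi(I)\le a\le\bar\epsilon+2\beta\log(1/\delta)$, where $\beta=8\Gamma/T$. The divergence of $A_I$ from the new prior is at most $59\log(1/\delta)$. Apply Lemmas~\ref{lem:weights} and~\ref{lem:multipliers}(i) with $P=A_I$. Outside a further event of probability $\delta$, the excess risk is at most $\bar\epsilon+63\beta\log(1/\delta)$.
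\end{proof}

The extra assumption holds in Corollary~\ref{cor:logistic} and in linear regression with bounded responses, since there the best comparator has risk at most $m$. We leave open whether a number of calls polynomial in $T$ and $\log(1/\delta)$ suffices.

Finally, condition \eqref{eq:loo} cannot be replaced by its expectation. Let $T\ge16$, and take the squared loss with $c=0$. For $\omega\in\{-1,1\}^{2T}$, consider the following distribution. With probability $2\log(T)/T$, the instance is a symbol that names $\omega$, and $Y=0$. Otherwise $X$ is uniform on $[2T]$ and $Y=\omega_X$. The learner that uses $\omega$ once it is named, and otherwise predicts zero, has expected risk at most $1/T$ at every sample size $k\ge T/2$. Yet with probability at least $T^{-4}$, none of the $T$ observations names $\omega$, and then at least half of its coordinates are unseen. Averaging over $\omega$ shows that every estimator has, for some $\omega$, risk at least $1/8$ with probability at least $T^{-4}/2$. For large $T$ this rules out \eqref{eq:headline}. The example does not address learners whose expected excess risk is small under \emph{all} distributions.

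\appendix

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:pair}
Let $(\xi,\xi')$ be an exchangeable pair of distinct elements of a set of size $q\ge2$. Then
\[
\log q-H(\xi)\le\frac{q-1}{q}\big(\log(q-1)-H(\xi'\mid\xi)\big).
\]
\end{lemma}

\begin{proof}
Let $p$ be the common law of $\xi$ and $\xi'$, and let $p'(i)=(1-p(i))/(q-1)$. The bracket on the right is the expected divergence of the law of $\xi'$ given $\xi$ from the uniform law on the complement of $\xi$. By joint convexity it is at least $\KL(p\|p')$. The uniform law on the whole set is $\frac1qp+\frac{q-1}qp'$. By convexity again, $\log q-H(\xi)\le\frac{q-1}q\KL(p\|p')$.
\end{proof}

The next proof uses the method of mixtures for self-normalized sums \cite{dkl04}.

\begin{lemma}\label{lem:gauss}
In the notation of Section~\ref{sec:linear}, under \eqref{eq:moment}, every $I\subseteq[n]$ satisfies
\[
\E\Big[\exp\big(\tfrac12\KL(N_I\|\widehat N_I)\big)\,\Big|\,X_{[n]}\Big]\le3^{d/2}.
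\]
\end{lemma}

\begin{proof}
Condition on $X_{[n]}$, so that the responses are independent, and rescale so that $l=1$. Both Gaussians live on the range of $\Sigma_I$. If $\Sigma_I=0$ they coincide. Otherwise work on this range, and put
\[
u_i=\Sigma_I^{-1/2}X_i,\qquad\zeta=\sum_{i\in I}(Y_i-\eta_i)u_i,\qquad V=\sum_{i\in I}(2+Y_i^2)u_iu_i^\top.
\]
Then $\sum_{i\in I}u_iu_i^\top=\Id$ and $V\succeq\Id$. The formula for the divergence between Gaussians gives
\[
\KL(N_I\|\widehat N_I)\le\tfrac12\log\det V+\tfrac12\zeta^\top V^{-1}\zeta=\log(G\det V),\qquad G=\frac{\exp(\frac12\zeta^\top V^{-1}\zeta)}{\sqrt{\det V}}.
\]
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ and \eqref{eq:moment} imply $\E e^{tY_i-t^2Y_i^2/2}\le e^{t\eta_i+t^2/2}$ for all real $t$. Taking $t=\lambda^\top u_i$ and multiplying over $i$, we get
\[
\E\exp\big(\lambda^\top\zeta-\tfrac12\lambda^\top(V-\Id)\lambda\big)\le1\qquad\text{for every }\lambda.
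\]
Integrating over a standard Gaussian $\lambda$ yields $\E G\le1$. Each $Y_i^2$ multiplies a matrix of rank at most one, so $\det V$ is affine in each of these independent variables. Hence $\E\det V=\det\E V\le3^d$. By the Cauchy--Schwarz inequality, $\E\sqrt{G\det V}\le3^{d/2}$.
\end{proof}

\section{Multiplicative weights}\label{app:weights}

In this appendix the prior $\Pi$ is fixed, and the only randomness in $\fbar_T$ comes from $Z_{n+1},\ldots,Z_{n+w}$.

\begin{lemma}\label{lem:weights}
Let the loss be convex and let $\Gamma>0$. Suppose that, for every $P'\ll\Pi$ and $\Pi$-almost every $f$, the multiplier $M(f_{P'},f,Z)$ is almost surely positive and
\begin{equation}\label{eq:conditions}
\E_Z\E_{f''\sim P'}M(f_{P'},f'',Z)\le1,\qquad\E_Z\frac1{M(f_{P'},f,Z)}\le1-\frac{R(f_{P'})-R(f)}{\Gamma}.
\end{equation}
Let $\beta=\Gamma/w$. Then, for every fixed $P$ with $\KL(P\|\Pi)<\infty$, the estimator \eqref{eq:estimator} satisfies
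\[
\E\exp\Big(\frac{R(\fbar_T)-\E_{f\sim P}R(f)-\beta\,\KL(P\|\Pi)}{2\beta}\Big)\le1.
\]
\end{lemma}

\begin{proof}
Write $M_t(f)=M(f_{P_t},f,Z_{n+t})$, and define
\[
G=\E_{f\sim\Pi}\prod_{t=1}^wM_t(f)=\prod_{t=1}^w\E_{f\sim P_t}M_t(f),\qquad V(f)=\prod_{t=1}^w\frac{e^{(R(f_{P_t})-R(f))/\Gamma}}{M_t(f)}.
\]
By \eqref{eq:conditions} and $(1-x)e^x\le1$, each factor in the last two products has conditional mean at most one given the past. So $\E G\le1$ and $\E\E_{f\sim P}V(f)\le1$. Convexity of the risk, Jensen's inequality and the Donsker--Varadhan formula give
\[
\frac{R(\fbar_T)-\E_PR}{\beta}\le\E_P\log V+\E_P\log\prod_{t=1}^wM_t\le\log\E_PV+\log G+\KL(P\|\Pi).
\]
The expectation in the statement is thus at most $\E\sqrt{G\,\E_PV}$, which is at most one by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:multipliers}
The assumptions of Lemma~\ref{lem:weights} hold in each of the following cases.
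\begin{enumerate}
\item[(i)] The loss is $\alpha$-exp-concave, the second inequality in \eqref{eq:bounded} holds, and $M$ and $\Gamma$ are given by \eqref{eq:mult}.
\item[(ii)] The loss is the squared loss, \eqref{eq:moment} holds, all predictors take values in $[-l,l]$, $M$ is given by \eqref{eq:multsq}, and $\Gamma=16l^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $u=\ell(f_{P'},Z)-\ell(f,Z)$. By convexity and \eqref{eq:bounded}, $u\le m<\Gamma$ almost surely. So $M>0$, and the second condition in \eqref{eq:conditions} holds with equality. We claim that
\[
\Gamma(M-1)=u+\frac{u^2}{\Gamma-u}\le\frac{e^{\alpha u}-1}{\alpha}.
\]
For $0\le u\le m$, the middle expression is at most $u+\alpha u^2/2$, and the claim follows. For $u<0$, it is at most $2u/(2-\alpha u)$, because $\Gamma\ge2/\alpha$. The claim then follows from $2x/(2-x)\le e^x-1$ for $x\le0$, which is equivalent to $\tanh(x/2)\ge x/2$. Exp-concavity gives $\E_{f\sim P'}e^{\alpha u}\le1$, and hence the first condition.

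(ii) We have $M\le1+U+U^2/2$ and $1/M=\sqrt{1+U^2}-U\le1-U+U^2/2$. With $D=f_{P'}(X)-f(X)$,
\[
\Gamma U=2D\big(f_{P'}(X)-Y\big)-\tfrac12D^2=D\big(\tfrac32f_{P'}(X)+\tfrac12f(X)-2Y\big).
\]
The last expression and \eqref{eq:moment} give $\E[U^2\mid X]\le16l^2D^2/\Gamma^2=D^2/\Gamma$. Since $\E_{f\sim P'}D=0$, the middle expression gives $\E_{f\sim P'}U=-\E_{f\sim P'}D^2/(2\Gamma)$. These two facts prove the first condition. By the definition of $U$, we have $\E_ZU=(R(f_{P'})-R(f))/\Gamma+\E_ZD^2/(2\Gamma)$, which proves the second.
\end{proof}

\end{document}
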